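# Global Convergence of Primal–Dual Laplacian Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bottom eigenvectors of the graph Laplacian are a standard state representation in reinforcement learning. The Augmented Lagrangian Laplacian Objective (ALLO) learns these eigenvectors, in order and together with their eigenvalues, by simultaneous descent and ascent without any orthonormalization. Its appeal is that it appears to need no tuning, but its existing theory is local and covers only simple eigenvalues and a fixed, sufficiently large barrier coefficient. This paper establishes global convergence. We construct an explicit Lyapunov function and show that the ALLO flow with barrier ascent reaches the ordered eigenvectors and eigenvalues from almost every initialization, for all positive learning rates and every initial barrier coefficient. Repeated eigenvalues are allowed, and the basin of attraction is determined exactly. For $d$ eigenvectors and $n$ states, the expected squared error from a Gaussian start, integrated over all time, is $O(d\log n)$ regardless of the eigengaps. For a fixed barrier coefficient, $\lambda_d-\lambda_1$ is shown to be the sharp threshold for global convergence. We also give finite-sample guarantees for the sampled algorithm and an extension to general linear features.

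## I. Introduction

An agent in a large environment needs a representation of states that reflects how they are connected. The Laplacian representation [1] describes each state by its entries in the $d$ bottom eigenvectors of the Laplacian of the transition graph. It is used for reward shaping, exploration and planning. Several of these uses require the individual eigenvectors and their eigenvalues, so an arbitrary basis of their span is not enough.

When the state space is accessible only through samples, exact orthonormalization is unavailable. Wu, Tucker and Nachum [2] replaced the orthonormality constraints by a penalty, which leaves the solution determined only up to rotation. Wang et al. [3] broke this symmetry with weights that have to be tuned. Gomez, Bowling and Machado [4] then introduced ALLO, which has three ingredients. Stop-gradients make each vector respond only to its predecessors, Lagrange multipliers are learned by ascent, and the penalty weight, called the barrier coefficient, is also learned by ascent. ALLO has since been adopted for planning [5] and for graph embeddings [6].

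The experiments in [4] suggest that ALLO succeeds from a random start and is insensitive to the initial barrier coefficient. Local stability cannot explain this. The objective is nonconvex, descent–ascent dynamics can cycle, and the stop-gradients mean that even the primal direction is not a gradient. Our goal is to determine from which initializations, for which hyperparameters and how quickly ALLO converges.

### A. Relation to Prior Work

The closest work is [4]. It shows that the equilibria of ALLO consist of eigenvectors. It also shows that, for a simple spectrum and a fixed barrier coefficient $b>2$, only the correctly ordered equilibrium is locally stable. Barrier ascent and sampling are not analyzed there. Ahmed, Bhargav and Ghasemi [7] prove an ergodic stationarity bound for a variant without multipliers, and Ryu, Zhou and Wornell [8] study a different, unconstrained objective. We know of no earlier guarantee for ALLO outside a neighborhood of its solution.

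Triangular updates for ordered eigenvectors go back to Sanger [9], and related methods are analyzed in [10]–[12]. In those methods the multipliers are explicit functions of the current vectors. In ALLO they are independent state variables, as in the differential multiplier method of Platt and Barr [13], and this permits oscillation. Streaming methods that orthonormalize at every step have near-optimal sample bounds [14], [15]. Our sample bounds concern ALLO itself and do not compete with theirs.

Several of our tools are known. The orthonormal factor of the iterate follows the continuous QR flow; see [16]. The treatment of an adaptive gain through a quadratic Lyapunov term comes from adaptive control [17]. The potential $Z$ below is of the type used in [14], [15]. The proof of Theorem 3 uses induction over simultaneously updated columns, as Gang and Bajwa [10] do for a distributed form of Sanger's rule.

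### B. Our Contributions

1. We prove global convergence of the ALLO flow with barrier ascent for all hyperparameters, with an exact description of the basin and a gap-free error bound (Theorem 2).
2. We identify the sharp threshold for a fixed barrier coefficient (Theorem 3).
3. We show that $N$ sampled steps give average squared error $O(N^{-1/2})$ without an eigengap. With an eigengap and a fixed barrier, the last iterate has squared error $O(\log N/N)$ (Theorem 4).
4. We prove convergence for general linear features from almost every nearly orthonormal start, provided the barrier is large and the spectrum is simple (Theorem 5).

The main new ingredient is a log-determinant Lyapunov function in whose derivative the multipliers cancel exactly. What remains is controlled by a dimension-free inequality for triangular matrices (Lemma 2).

### C. Notation and Organization

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The operator $\operatorname{triu}$ keeps the entries on and above the diagonal. For an $n\times d$ matrix, the subscript $m$ selects the first $m$ columns. For a $d\times d$ matrix, it selects the leading $m\times m$ block. A dot denotes the derivative along the flow under discussion.

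Section II formulates the problem and Section III describes ALLO. Section IV analyzes the orthonormal factor of the iterate, and Section V uses that analysis to treat the full flow. Sections VI and VII cover sampling and general features, and Section VIII concludes. The lemmas are stated and proved in the appendices.

## II. Problem Formulation

Let $L\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $0\le\lambda_1\le\dots\le\lambda_n\le2$. The motivating example is
$$L=\tfrac12\,\mathbb E\big[(\psi(s)-\psi(s'))(\psi(s)-\psi(s'))^T\big],\tag{1}$$
where $(s,s')$ is a transition of a stationary Markov chain and the features $\psi(s)\in\mathbb R^n$ satisfy $\mathbb E[\psi\psi^T]=I$. Normalized indicator features give the tabular Laplacian.

Fix $d<n$, and put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\Delta=\lambda_d-\lambda_1$. An *ordered eigenframe* is a matrix $E\in\mathbb R^{n\times d}$ with $E^TE=I$ and $LE=E\Lambda$. We measure the error of $U=[u_1,\dots,u_d]$ by
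$$\mathcal E(U)=\|LU-U\Lambda\|^2+\|U^TU-I\|^2.$$
Since $\Lambda$ holds the true bottom eigenvalues in order, $\mathcal E$ vanishes exactly at the ordered eigenframes. In particular, it is positive at every incorrect choice or ordering of eigenvectors.

We call $U$ *admissible* if there is an ordered eigenframe $E$ such that
$$\det(E_m^TU_m)\ne0,\qquad m=1,\dots,d.\tag{2}$$
Almost every $U$ is admissible. Whenever the initialization is admissible, we fix one such $E$ and denote its columns by $e_i$.

## III. The ALLO Algorithm

Let $B$ be an upper triangular matrix of multipliers and $b$ the barrier coefficient. The objective of [4] is
$$\sum_i u_i^TLu_i+\sum_{j\le i}\big(B_{ji}C_{ji}+bC_{ji}^2\big),\qquad C_{ji}=\langle u_i,u_j\rangle-\delta_{ij},$$
where the second factor of each $\langle u_i,u_j\rangle$ is held constant during differentiation. Write
$$G=U^TU,\qquad C=\operatorname{triu}(G-I),\qquad T=B+2bC,\qquad F=2LU+UT.$$
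Descent in $U$ and ascent in $(B,b)$ give the *ALLO flow*
$$\dot U=-F,\qquad \dot B=\eta C,\qquad \dot b=\zeta\|C\|^2.\tag{3}$$
Throughout, $\eta>0$, $\zeta\ge0$ and $b(0)=b_0\ge0$. The case $\zeta=0$ is that of a fixed barrier.

The sampled algorithm uses random symmetric matrices $\hat L,\hat M,\hat M'$ with means $L,I,I$ and operator norms at most $\sigma$, where $\hat M$ and $\hat M'$ are independent. In example (1), $\hat L$ comes from one transition, and $\hat M,\hat M'$ are the matrices $\psi\psi^T$ at two independent states.

> **Algorithm 1: Sampled ALLO.** At each step $t=0,\dots,N-1$, draw an independent copy of $(\hat L,\hat M,\hat M')$. Set $\hat C=\operatorname{triu}(U^T\hat MU-I)$ and $\hat C'=\operatorname{triu}(U^T\hat M'U-I)$, and update simultaneously
> $$U\leftarrow U-\alpha\big(2\hat LU+\hat MU(B+2b\hat C')\big),\quad B\leftarrow B+\alpha\eta\hat C,\quad b\leftarrow b+\alpha\zeta\langle\hat C,\hat C'\rangle.$$

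The expected increment is $\alpha$ times the vector field in (3). Taking $\hat L=L$ and $\hat M=\hat M'=I$ recovers deterministic descent–ascent.

## IV. Convergence Analysis of the Orthonormal Factor

For $U$ of full column rank, write $U=QR$ with $Q^TQ=I$ and $R$ upper triangular with positive diagonal. Define
$$H=Q^TLQ,\qquad \rho=\|LQ-Q\Lambda\|,\qquad D_m=\operatorname{tr}(H_m-\Lambda_m).$$
Then $\|H-\Lambda\|\le\rho$. Set $w_m=\lambda_{m+1}-\lambda_m$ for $m<d$ and $w_d=2-\lambda_d$. These weights are nonnegative and sum to at most $2$. On the set where (2) holds, define
$$\phi_m=-\log|\det(E_m^TQ_m)|=\tfrac12\log\det G_m-\log|\det(E_m^TU_m)|\ge0,$$
$$\Phi=\sum_{m=1}^dw_m\phi_m,\qquad Z=\sum_{m=1}^d\|U_m(E_m^TU_m)^{-1}\|^2\ge1.$$

**Theorem 1.** *Suppose $U(0)$ is admissible. As long as the solution of (3) exists, (2) holds and $Q(t)$ is the orthonormal factor of $e^{-2Lt}U(0)$. This factor converges exponentially to an ordered eigenframe $Q_\infty$. Moreover, $\dot\Phi\le-\rho^2$ and $\dot Z\le0$.*

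*Proof.* Let $\dot S=-ST$ with $S(0)=I$. Since $T$ is upper triangular, $S$ is upper triangular with positive diagonal, and
$$U(t)=e^{-2Lt}U(0)S(t),\qquad E_m^TU_m(t)=e^{-2\Lambda_mt}E_m^TU_m(0)S_m(t).\tag{4}$$
This proves the first assertion.

By (2), $E^TU(0)$ has an LU factorization. Multiplying $U(0)$ on the right by a unit upper triangular matrix therefore gives columns $v_i$ with $e_j^Tv_i=0$ for $j<i$ and $e_i^Tv_i\ne0$. The matrix $Q(t)$ is the Gram–Schmidt orthonormalization of the vectors $e^{-2(L-\lambda_iI)t}v_i$. Each of these converges exponentially to the projection $\bar v_i$ of $v_i$ onto the eigenspace of $\lambda_i$.

The $\bar v_i$ satisfy the same triangular conditions as the $v_i$, so they are independent. Gram–Schmidt is smooth at independent vectors, and it does not mix different eigenspaces. Hence $Q(t)$ converges exponentially to an ordered eigenframe.

Next, $\dot U_m=-2LU_m-U_mT_m$ gives
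$$\tfrac{d}{dt}\tfrac12\log\det G_m=-2\operatorname{tr}H_m-\operatorname{tr}T_m,\qquad \tfrac{d}{dt}\log|\det(E_m^TU_m)|=-2\operatorname{tr}\Lambda_m-\operatorname{tr}T_m.\tag{5}$$
Thus $\dot\Phi=-2\sum_mw_mD_m$, which is at most $-\rho^2$ by Lemma 1.

Finally, column $i$ of $U_m(E_m^TU_m)^{-1}$ is $e_i$ plus a vector orthogonal to $e_1,\dots,e_m$. By (4), this column evolves by $e^{-2(L-\lambda_iI)t}$, so its norm does not increase. ∎

Theorem 1 does not control the iterate $U$, since $R$ and $B$ could still oscillate or diverge. Theorem 3 shows that they do fail to converge when the barrier is fixed and too small.

## V. Convergence Analysis of the ALLO Flow

Define
$$W=\tfrac12(\operatorname{tr}G-\log\det G-d)+\frac{\|B+2\Lambda\|^2}{2\eta}.$$
This function is nonnegative, and $(U,B)$ is bounded on each of its sublevel sets.

We have $\frac{d}{dt}\frac12\operatorname{tr}G=-2\langle H,RR^T\rangle-\langle G,T\rangle$. By (5), the first term of $W$ therefore has derivative $-2\langle H,RR^T-I\rangle-\langle G-I,T\rangle$. Since $T$ is upper triangular,
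$$\langle G-I,T\rangle=\langle C,B\rangle+2b\|C\|^2.$$
The second term of $W$ has derivative $\langle B+2\Lambda,C\rangle$. The multipliers cancel in the sum, which leaves
$$\begin{aligned}\dot W&=-2b\|C\|^2+2\langle\Lambda,R^TR-I\rangle-2\langle H,RR^T-I\rangle\\&=-2b\|C\|^2+2\sum_{j<i}(\lambda_i-\lambda_j)R_{ji}^2-2\langle H-\Lambda,RR^T-I\rangle.\end{aligned}\tag{6}$$
Since $\|RR^T-I\|=\|G-I\|\le\sqrt2\|C\|$, we obtain
$$\dot W\le-2b\|C\|^2+2\sum_{j<i}(\lambda_i-\lambda_j)R_{ji}^2+2\sqrt2\,\rho\|C\|.\tag{7}$$

### A. Global Convergence

Put
$$\kappa=1+\sqrt2,\qquad \bar b=\max\{b_0,\kappa\Delta+1\},\qquad \mu=\bar b-\kappa\Delta\ge1.$$
These constants appear only in the analysis. Our Lyapunov function and its dissipation are
$$V=W+\frac{(b-\bar b)^2}{\zeta}+\frac3\mu\Phi,\qquad \mathcal D=\mu\|C\|^2+\frac{\rho^2}{\mu}.$$
If $\zeta=0$ and $b_0\ge\kappa\Delta+1$, then $b\equiv\bar b$ and the middle term of $V$ is omitted. We write $V_0$ and $Z_0$ for the initial values of $V$ and $Z$.

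**Theorem 2.** *Suppose that $\zeta>0$, or that $\zeta=0$ and $b_0\ge\kappa\Delta+1$. Let $U(0)$ be admissible and $B(0)$ arbitrary. Then the solution of (3) exists for all $t\ge0$, and*
$$\dot V\le-\mathcal D\le-\frac{\mathcal E}{26\mu},\qquad\text{so that}\qquad\int_0^\infty\mathcal E(U(t))\,dt\le26\mu V_0.\tag{8}$$
*Moreover, $U(t)\to Q_\infty$, $B(t)\to-2\Lambda$ and $b(t)\to b_\infty\le b_0+\zeta V_0/\mu$. The convergence is exponential whenever $b_\infty>\Delta$. Conversely, if $U(0)$ is not admissible, then $U(t)$ does not converge to any ordered eigenframe.*

*Proof.* The middle term of $V$ has derivative $2(b-\bar b)\|C\|^2$. Adding it to (7) replaces $b$ by $\bar b$. Lemma 2 bounds the sum in (7) by $\kappa\Delta\|C\|^2$. Together with Theorem 1, this gives
$$\dot V\le-2\mu\|C\|^2+2\sqrt2\,\rho\|C\|-\frac{3\rho^2}{\mu}\le-\mathcal D,$$
where we used $2\sqrt2\rho\|C\|\le\mu\|C\|^2+2\rho^2/\mu$. Lemma 2 also gives $\mathcal E\le4\rho^2+26\|C\|^2\le26\mu\mathcal D$.

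Since $V\le V_0$, the trajectory is bounded and exists for all time. Integration proves (8) and $\int_0^\infty\|C\|^2dt\le V_0/\mu$. The latter gives the bound on $b_\infty$. Lemma 3 then gives the limits of $U$ and $B$ and the exponential rate.

For the converse, (4) holds for every $U(0)$ and every ordered eigenframe $E$. If $U(t)\to E$, then $\det(E_m^TU_m(t))\to1$, so $\det(E_m^TU_m(0))\ne0$ for all $m$. ∎

For example, let $\zeta>0$ and $B(0)=0$, and let $U(0)$ have independent $\mathcal N(0,1/n)$ entries. Since $|b_0-\bar b|\le6$, Lemma 4 gives
$$\mathbb E\int_0^\infty\mathcal E(U(t))\,dt\le26\mu\Big(4d\log(4n)+\frac{8d}{\eta}+\frac{36}{\zeta}\Big),\qquad \mu\le\max\{1,b_0\}.$$
For fixed hyperparameters, the expected total time during which the error exceeds $\epsilon$ is therefore $O(d\log n/\epsilon)$, uniformly over $L$.

### B. The Sharp Threshold for a Fixed Barrier

We use a standard consequence of the center-stable manifold theorem.

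**Fact 1.** *For a smooth vector field on a Euclidean space, call an equilibrium unstable if its Jacobian has an eigenvalue with positive real part. The initial points whose trajectories converge to an unstable equilibrium form a set of measure zero.*

The equilibria need not be isolated. The fact follows from [18, Theorem 2], applied to the time-one maps of the field after smooth cutoffs outside balls of integer radius.

**Theorem 3.** *Suppose $\zeta=0$ and $b>0$.*

*(a) If $b>\lambda_d-\lambda_1$, then $(U(t),B(t))$ converges exponentially to $(Q_\infty,-2\Lambda)$ for every admissible $U(0)$ and every $B(0)$.*

*(b) If $b<\lambda_d-\lambda_1$, then $U(t)^TU(t)$ fails to converge to $I$ for almost every $(U(0),B(0))$.*

*Proof.* Let $U(0)$ be admissible. The first line of (6) gives $\dot W\le-2b\|C\|^2+K\|C\|\le K^2/(8b)$ for a constant $K$. The solution therefore exists for all time.

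(a) For each $m$, the pair $(U_m,B_m)$ solves (3) with $d$ replaced by $m$. Let $W^{[m]}$ be the function $W$ for this subsystem. We prove $R_m\to I$ by induction on $m$. Put $\nu=(b-\Delta)/2$. We claim that, for all large $t$,
$$\sum_{j<i\le m}(\lambda_i-\lambda_j)R_{ji}^2\le(b-\nu)\|C_m\|^2.\tag{9}$$

*Case $m=1$.* The sum is empty.

*Case $m>1$.* Let $x_i$ be the part of column $i$ of $R$ strictly above the diagonal. The corresponding part of $C$ is $R_{i-1}^Tx_i$. The sum in (9) is thus at most $\Delta\|R_{m-1}^{-1}\|_{\rm op}^2\|C_m\|^2$. By the induction hypothesis $R_{m-1}\to I$, and $\Delta<b-\nu$, so (9) follows.

In both cases, (7) gives $\dot W^{[m]}\le-\nu\|C_m\|^2+2\rho^2/\nu$ for large $t$. By Theorem 1, $\rho^2$ is integrable. Hence $W^{[m]}$ is bounded and $\|C_m\|^2$ is integrable. Lemma 3 completes the induction and gives the exponential rate.

(b) Here $d\ge2$. If $C\to0$, then by Lemma 3 the trajectory converges to an equilibrium $(Q_\infty,-2\Lambda)$. At this equilibrium, perturb $u_d$ by $xu_1$ and $B_{1d}$ by $y$. These perturbations form an invariant plane of the linearized flow, on which
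$$\dot x=2(\Delta-b)x-y,\qquad \dot y=\eta x.$$
The trace is positive, so the equilibrium is unstable. Fact 1 finishes the proof. ∎

## VI. Convergence Analysis of Sampled ALLO

Let $x^{(t)}=(U^{(t)},B^{(t)},b^{(t)})$ be the iterates of Algorithm 1. We include the eigenvalue estimates in the error by setting
$$Y=B+2\Lambda,\qquad \operatorname{err}(x)=\mathcal E(U)+\|Y\|^2.$$
For $\delta\in(0,1)$, put $v=1+8V_0/\delta$ and $z=1+8Z_0/\delta$, and take any
$$\Gamma\ge\max\{d,\sigma,\eta,1/\eta,\zeta,\bar b,e^v,z\}.$$
In particular, $\Gamma\ge1+8/\delta$.

**Theorem 4.** *There are universal constants $c,c'$ with the following property. Suppose $U^{(0)}$ is admissible and $\zeta,b_0$ are as in Theorem 2.*

*(a) If $\alpha=\Gamma^{-c}N^{-1/2}$, then with probability at least $1-\delta$,*
$$\frac1N\sum_{t<N}\operatorname{err}(x^{(t)})\le\frac{\Gamma^{c'}}{\sqrt N}.$$

*(b) Suppose also that $\zeta=0$, that $\lambda_{d+1}>\lambda_d$, and that every nonzero gap among $\lambda_1,\dots,\lambda_{d+1}$ is at least $1/\Gamma$. If $N\ge\Gamma^{c'}$ and $\alpha=\Gamma^c(\log N)/N$, then with probability at least $1-\delta$,*
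$$\operatorname{err}(x^{(N)})\le\frac{\Gamma^{c'}\log N}{N}.$$

*Proof.* The inequalities $\dot V\le-\mathcal D$ and $\dot Z\le0$ hold at every state satisfying (2). When $\zeta>0$, their proofs do not use the sign of $b$. Let $\mathcal K$ be the set of such states with $V\le v$ and $Z\le z$, and let $\tau$ be the first exit time from $\mathcal K$. With $c_0$ from Lemma 5, assume for now that
$$\alpha\le\Gamma^{-c_0},\qquad \Gamma^{c_0}\alpha^2N\le\delta/8.\tag{10}$$

By Lemma 5(i), the process $V(x^{(t\wedge\tau)})+\Gamma^{c_0}\alpha^2(N-t\wedge\tau)$, $t\le N$, is a nonnegative supermartingale. By the maximal inequality, it exceeds $v$ with probability at most $(V_0+\delta/8)/v=\delta/8$. The same argument applies to $Z$. Hence
$$\Pr(\tau\le N)\le\delta/4.\tag{11}$$

To obtain dissipation in the multipliers, put $J=\langle Y,C\rangle$ and $\tilde V=V+\varepsilon J$, where $\varepsilon=\Gamma^{-c_0-3}$. Since $|J|\le\operatorname{err}/2$, Lemma 5(iii) gives $V/2\le\tilde V\le2V$ at every iterate up to and including time $\tau$. By Lemma 5(ii) and $\mathcal E\le26\mu\mathcal D$, on $\mathcal K$ we have
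$$\dot{\tilde V}\le-\tfrac12(\mathcal D+\varepsilon\|Y\|^2).$$

Let $a_t=\mathbb E[\tilde V(x^{(t)})\mathbf 1_{\tau>t}]$ and $r_t=\mathbb E[\operatorname{err}(x^{(t)})\mathbf 1_{\tau>t}]$. Then $a_0\le\Gamma$. Since $\tilde V(x^{(\tau)})\ge0$, Lemma 5 yields a universal $c\ge c_0+1$ such that
$$a_{t+1}\le a_t-\alpha\Gamma^{-c}r_t+\Gamma^c\alpha^2,\qquad r_t\le\Gamma^ca_t.\tag{12}$$
By Lemma 5(iv), we may choose $c$ so that under the hypotheses of (b) we also have
$$a_{t+1}\le(1-\alpha\Gamma^{-c})a_t+\Gamma^c\alpha^2.\tag{13}$$

In case (a), condition (10) holds, and summing (12) gives $N^{-1}\sum_{t<N}r_t\le2\Gamma^{2c+1}/\sqrt N$. In case (b), condition (10) holds once $c'$ is large, and iterating (13) gives $a_N\le\Gamma/N+\Gamma^{3c}(\log N)/N$. Markov's inequality, (11) and $r_N\le\Gamma^ca_N$ prove both claims. ∎

The constant $\Gamma$ is always finite, but it contains $e^v$. The following choice, which uses no knowledge of $L$, makes it polynomial. Let $U^{(0)}$ be the orthonormal factor of a Gaussian matrix, and take
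$$B^{(0)}=0,\qquad \zeta\le1,\qquad \eta=b_0=6d\log(4n)/\delta^2.$$
Then $\bar b=b_0$ and $\mu\ge b_0/6$. By Lemma 4 and Markov's inequality, with probability at least $1-3\delta$ the initial point has $\Phi\le d\log(4n)/\delta$ and $Z_0\le nd^7/\delta^3$. On this event $V_0\le5\delta$, so $v\le41$. Thus $\operatorname{poly}(n,\sigma,1/\delta)/\epsilon^2$ samples suffice for average error $\epsilon$, with no assumption on the eigengaps.

## VII. Convergence Analysis for General Linear Features

Suppose now that $P=\mathbb E[\psi\psi^T]$ is an arbitrary positive definite matrix, and that descent is applied to the coefficient matrix $\Omega\in\mathbb R^{n\times d}$. If $L_\psi$ denotes the right side of (1), then $\dot\Omega=-(2L_\psi\Omega+P\Omega T)$. In the coordinates $U=P^{1/2}\Omega$ and $L=P^{-1/2}L_\psi P^{-1/2}$, the flow is
$$\dot U=-PF,\qquad \dot B=\eta C,\qquad \dot b=\zeta\|C\|^2.\tag{14}$$
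The targets are the bottom eigenvectors of the Laplacian compressed to the span of the features. Formula (4) no longer applies. We therefore assume a nearly orthonormal start, though not one close to the eigenvectors.

**Theorem 5.** *Suppose $L$ has simple eigenvalues. There are $\epsilon_0,b_*>0$, depending only on $L,P,d,\eta,\zeta$, such that for almost every $(U(0),B(0),b_0)$ with*
$$b_0\ge b_*,\qquad \|C(0)\|\le\epsilon_0,\qquad \|B(0)\|\le\epsilon_0b_0,\tag{15}$$
*the solution of (14) has $U(t)$ converging to an ordered eigenframe and $B(t)\to-2\Lambda$.*

*Proof.* By Lemmas 6 and 7, every trajectory satisfying (15) converges to an equilibrium at which the columns of $U$ are orthonormal eigenvectors and $B=-2U^TLU$. By Fact 1, it suffices to show that such an equilibrium is unstable unless $U$ is an ordered eigenframe.

Let $i$ be the first index with $u_i\ne\pm e_i$, and let $\theta>\lambda_i$ be the eigenvalue of $u_i$. The variable $b$ decouples in the linearization because $C=0$. The remaining Jacobian is block triangular, with one block for each column. Let $\Sigma=\operatorname{diag}(1,\dots,1,2)\in\mathbb R^{i\times i}$. On perturbations $x$ of $u_i$ and $y$ of its multipliers, block $i$ is
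$$\dot x=-P\big(2(L-\theta I)x+2bU_i\Sigma U_i^Tx+U_iy\big),\qquad \dot y=\eta\Sigma U_i^Tx.$$
A number $s>0$ is an eigenvalue of this block whenever the symmetric matrix
$$M(s)=sP^{-1}+2(L-\theta I)+(2b+\eta/s)U_i\Sigma U_i^T$$
is singular. For large $s$, $M(s)$ is positive definite. Since $U_i^Te_i=0$, we have $e_i^TM(s)e_i=s\,e_i^TP^{-1}e_i+2(\lambda_i-\theta)<0$ for small $s$. By continuity, $M(s)$ is singular for some $s>0$. ∎

## VIII. Conclusion

We showed that the ALLO flow with barrier ascent learns the ordered Laplacian eigenvectors and eigenvalues from exactly the admissible initializations, whatever its hyperparameters. We also located the threshold for a fixed barrier and gave guarantees under sampling and linear function approximation.

Several questions remain. Theorem 3 does not decide the critical value $b=\lambda_d-\lambda_1$. The exponents in Theorem 4 are not optimized, and its samples are independent rather than drawn from one trajectory. We do not know whether Theorem 5 holds without condition (15). Finally, nonlinear networks that share parameters across eigenvectors destroy the triangular structure and are not covered.

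## Appendix A: Statement and Proof of Lemma 1

**Lemma 1.** *Every $Q$ with orthonormal columns satisfies $\rho^2\le2\sum_mw_mD_m$.*

*Proof.* Expanding the square gives
$$\rho^2=\big(\operatorname{tr}(Q^TL^2Q)-\operatorname{tr}\Lambda^2\big)-2\langle\Lambda,H-\Lambda\rangle.$$
Ky Fan's principle says that $\operatorname{tr}(Q^TAQ)$ is at least the sum of the $d$ smallest eigenvalues of a symmetric matrix $A$. Apply it to $A=4L-L^2$. Since $4x-x^2$ increases on $[0,2]$, the first bracket is at most $4D_d$. Summation by parts gives
$$\langle\Lambda,H-\Lambda\rangle=\lambda_dD_d-\sum_{m<d}(\lambda_{m+1}-\lambda_m)D_m.$$
Combining the two relations proves the claim. ∎

## Appendix B: Statement and Proof of Lemma 2

**Lemma 2.** *Let $R$ be upper triangular and $C=\operatorname{triu}(R^TR-I)$. Then*
$$\sum_{j<i}(\lambda_i-\lambda_j)R_{ji}^2\le\kappa\Delta\|C\|^2.\tag{16}$$
*Consequently, every $U$ of full column rank satisfies $\mathcal E(U)\le4\rho^2+26\|C\|^2$.*

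Bounding each $\lambda_i-\lambda_j$ by $\Delta$ would lose a factor of order $d$: the shift matrix has $\sum_{j<i}R_{ji}^2=d-1$ and $\|C\|=1$. We instead bound one off-diagonal block at a time.

*Proof.* Fix $m<d$. Let $A=R_m$, and let $X$ be the upper right $m\times(d-m)$ block of $R$. The lower right block $G'$ of $R^TR$ satisfies $G'\succeq X^TX$, and
$$\|C\|^2\ge\tfrac12\|AA^T-I\|^2+\|A^TX\|^2+\tfrac12\|G'-I\|^2.$$
Let $p_k$ be an orthonormal eigenbasis of $XX^T$, with eigenvalues $y_k$, and put $s_k=\|A^Tp_k\|^2$. By monotonicity of eigenvalues, $\|G'-I\|^2\ge\sum_k(y_k-1)_+^2$. Hence
$$\|C\|^2\ge\sum_kh(s_k,y_k),\qquad h(s,y)=\tfrac12(s-1)^2+sy+\tfrac12(y-1)_+^2.$$

*Case I: $0\le y\le1$.* Here $h=\frac12(s-1+y)^2+y-\frac12y^2\ge y/2\ge y/\kappa$.

*Case II: $y>1$.* Since $s\ge0$, we have $h\ge\frac12+\frac12(y-1)^2=(\sqrt2-1)y+\frac12(y-\sqrt2)^2\ge y/\kappa$.

Thus $\sum_{j\le m<i}R_{ji}^2=\sum_ky_k\le\kappa\|C\|^2$. Multiplying by $\lambda_{m+1}-\lambda_m$ and summing over $m$ proves (16).

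For the consequence, let $\Xi=LQ-Q\Lambda=(L-I)Q-Q(\Lambda-I)$, so that $\|\Xi\|_{\rm op}\le2$. Then $LU-U\Lambda=\Xi R+Q(\Lambda R-R\Lambda)$. The first term satisfies
$$\|\Xi R\|^2=\rho^2+\langle\Xi^T\Xi,RR^T-I\rangle\le\rho^2+2\sqrt2\rho\|C\|\le2\rho^2+2\|C\|^2.$$
By (16), $\|\Lambda R-R\Lambda\|^2\le\kappa\Delta^2\|C\|^2\le10\|C\|^2$. Therefore $\|LU-U\Lambda\|^2\le4\rho^2+24\|C\|^2$. Adding $\|G-I\|^2\le2\|C\|^2$ finishes the proof. ∎

## Appendix C: Statement and Proof of Lemma 3

**Lemma 3.** *Consider a solution of (3) on $[0,\infty)$ with $U(0)$ admissible and $b(t)\to b_\infty<\infty$.*

*(i) If the solution is bounded and $\|C\|^2$ is integrable, then $C\to0$.*

*(ii) If $C\to0$, then $R\to I$, $U\to Q_\infty$ and $B\to-2\Lambda$.*

*(iii) If $C\to0$ and $b_\infty>\Delta$, then the convergence is exponential.*

*Proof.* (i) The function $\|C\|^2$ is integrable and has bounded derivative, so it tends to zero.

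(ii) Continuity of the Cholesky factor gives $R\to I$, and Theorem 1 then gives $U\to Q_\infty$. Put $\bar U(t)=\int_t^{t+1}U(s)\,ds$. Since $\dot B\to0$ and $bC\to0$, integrating (3) gives
$$U(t+1)-U(t)=-2L\bar U(t)-\bar U(t)B(t)+o(1).$$
Thus $\bar UB\to-2Q_\infty\Lambda$. The pseudoinverse of $\bar U$ tends to $Q_\infty^T$, so $B\to-2\Lambda$.

(iii) Differentiating $U=QR$ gives $\dot R=-AR-RT$ with $A=2H+Q^T\dot Q$. This equation shows that $A$ is upper triangular. Also $A+A^T=4H$, because $Q^T\dot Q$ is skew-symmetric. By Theorem 1, $A-2\Lambda$ decays exponentially.

Put $X=R-I$, $Y=B+2\Lambda$ and $\xi=(X,Y)$. By (ii),
$$\dot\xi=\mathcal J\xi+o(\|\xi\|)+O(e^{-\gamma t})$$
for some $\gamma>0$. As in the local analysis of [4], it remains to inspect the linear part. The map $\mathcal J$ acts separately on each pair $(X_{ji},Y_{ji})$, by
$$\begin{pmatrix}-2(b_\infty-\lambda_i+\lambda_j)&-1\\ \eta&0\end{pmatrix}\ \ (j<i),\qquad\begin{pmatrix}-4b_\infty&-1\\2\eta&0\end{pmatrix}\ \ (j=i).$$
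Each block has negative trace and positive determinant. Hence $\mathcal J$ has a positive definite quadratic Lyapunov function $q$, and $\frac{d}{dt}q(\xi)\le-\gamma'q(\xi)+O(e^{-2\gamma t})$ for some $\gamma'>0$ and all large $t$. Grönwall's inequality gives the claim. ∎

## Appendix D: Statement and Proof of Lemma 4

**Lemma 4.** *Fix an ordered eigenframe $E$, and let $U$ have independent $\mathcal N(0,1/n)$ entries. Then*
$$\mathbb E[\operatorname{tr}G-\log\det G-d]\le d\log(4n),\qquad \mathbb E\Phi\le d\log(4n),\qquad \Pr(Z>nd^7/\delta^3)\le2\delta.$$
*The quantities $\Phi$ and $Z$ are unchanged if $U$ is replaced by $Q$.*

*Proof.* The invariance follows from $U_m=Q_mR_m$. Both $\det G_m$ and $\det(E_m^TU_m)^2$ are distributed as products of $m$ variables $\chi_k^2/n$ with $1\le k\le n$. Since $\mathbb E\log\chi_1^2>-\log4$, each factor has expected logarithm in $[-\log(4n),0]$. Together with $\mathbb E\operatorname{tr}G=d$ and $\sum_mw_m\le2$, this proves the first two bounds.

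For the third, rescale to unit variance. With probability at least $1-\delta$, we have $\|U\|^2\le nd/\delta$. Each row of each $(E_m^TU_m)^{-1}$ has norm distributed as $1/|g|$ for a standard Gaussian $g$. There are at most $d^2$ such rows, so with probability at least $1-\delta$ all of them have norm at most $d^2/\delta$. On both events, $Z\le(nd/\delta)\,d^2\,(d^2/\delta)^2$. ∎

## Appendix E: Statement and Proof of Lemma 5

**Lemma 5.** *There is a universal $c_0$ such that the following holds in the setting of Theorem 4. Let $x\in\mathcal K$ and $\alpha\le\Gamma^{-c_0}$, and let $x^+$ be the next iterate.*

*(i) The point $x^+$ satisfies (2), and $\mathbb E\Psi(x^+)\le\Psi(x)+\alpha\dot\Psi(x)+\Gamma^{c_0}\alpha^2$ for $\Psi\in\{V,Z,J\}$.*

*(ii) At $x$, $\dot J\le-\frac12\|Y\|^2+\Gamma^{c_0}\mathcal E$.*

*(iii) At both $x$ and $x^+$, $\operatorname{err}\le\Gamma^{c_0}V$.*

*(iv) Under the hypotheses of Theorem 4(b), $V\le\Gamma^{c_0}(\mathcal D+\|Y\|^2)$ at $x$.*

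*Proof.* We write $\lesssim$ for an inequality up to a universal power of $\Gamma$.

(i) Each eigenvalue $g$ of $G$ satisfies $g-1-\log g\le2v$, so $e^{-2v-1}\le g\le4v+2$. Also $\|Y\|^2\le2\eta v$, $(b-\bar b)^2\le\zeta v$, and $\|(E_m^TU_m)^{-1}\|\le\|R^{-1}\|_{\rm op}\sqrt z$. Hence
$$\|U\|,\ \|B\|,\ |b|,\ \|G_m^{-1}\|,\ \|(E_m^TU_m)^{-1}\|\lesssim1,$$
and the increments of $U$, $B$ and $b$ are $\lesssim\alpha$, $\alpha\eta$ and $\alpha\zeta$, respectively.

For large $c_0$, the least singular values of $U_m$ and $E_m^TU_m$ decrease by at most half on the segment from $x$ to $x^+$. The displayed bounds therefore hold along the whole segment. The quadratic terms of $V$ in $B$ and $b$ have second derivatives $\lesssim\alpha^2\eta$ and $\lesssim\alpha^2\zeta$ along it. Every other second derivative is a sum of $O(d)$ traces of products of a bounded number of these bounded matrices, the matrices $E_m$, and two increments. It is therefore $\lesssim\alpha^2$. Taylor's theorem and unbiasedness prove (i).

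(ii) We have $U^TF=Y+\Xi$, where
$$\Xi=2U^T(LU-U\Lambda)+(G-I)Y+2bGC,\qquad \|\Xi\|^2\lesssim\mathcal E.$$
Since $Y$ is upper triangular, $\langle Y,\dot C\rangle=\langle Y,\dot G\rangle$ and $\langle Y,Y^T\rangle\ge0$. Using $\dot G=-U^TF-F^TU$, we get
$$\dot J\le\eta\|C\|^2-\|Y\|^2+2\|Y\|\|\Xi\|\le-\tfrac12\|Y\|^2+\eta\|C\|^2+2\|\Xi\|^2.$$

(iii) By the bounds on the eigenvalues of $G$, the quantities $\operatorname{tr}G-\log\det G-d$ and $\|C\|^2$ agree up to powers of $\Gamma$, at both points. Let $\theta_k$ be the principal angles between the spans of $E_m$ and $Q_m$, and put
$$s_m=\sum_k\sin^2\theta_k=\|(I-E_mE_m^T)Q_m\|^2.$$
Then $\phi_m=-\sum_k\log\cos\theta_k\ge s_m/2$. The span of $E_m$ contributes at most $\operatorname{tr}\Lambda_m$ to $\operatorname{tr}H_m$, and its complement contributes at most $2s_m$. Thus $D_m\le2s_m$, and Lemma 1 gives $\rho^2\le8\Phi$. Lemma 2 and $\mu,\eta\le\Gamma$ now give $\operatorname{err}\lesssim V$.

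(iv) Since $Z\le z$, every $\cos^{-2}\theta_k$ is at most $z$. Hence $\phi_m\le\frac12\sum_k\tan^2\theta_k\le zs_m/2$. If $w_m>0$, then $\lambda_{m+1}-\lambda_m\ge1/\Gamma$. Projecting the first $m$ columns of $LQ-Q\Lambda$ onto the complement of $E_m$ then gives $s_m\le\Gamma^2\rho^2$. Thus $\Phi\lesssim\rho^2\lesssim\mathcal D$. Finally, $W\lesssim\|C\|^2+\|Y\|^2$, and the barrier term is absent. ∎

## Appendix F: Statements and Proofs of Lemmas 6 and 7

In this appendix, $k$, $K$ and the constants in $O(\cdot)$ are positive and depend only on $L,P,d,\eta,\zeta$. In particular, they do not depend on $b$. They may change from line to line, and we take $b_*\ge1$.

**Lemma 6.** *For small $\epsilon_0$ and large $b_*$, every solution of (14) satisfying (15) exists for all time and has $\|C\|\le1/4$. Moreover, $\|T\|,\|B\|\le K$ for all large $t$.*

*Proof.* While $\|C\|\le1/4$, the matrix $A=U^TPU$ satisfies $kI\preceq A\preceq KI$. Since $\dot G=-AT-T^TA-2U^T(PL+LP)U$, we have
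$$\dot T=-2b\big(\mathcal ST+O(1)\big),\qquad \mathcal ST=\operatorname{triu}(AT+T^TA).$$
For $\omega\in(0,1)$, equip the upper triangular matrices with the inner product
$$\langle X,X'\rangle_\omega=\sum_i\omega^i\Big(\sum_{j<i}X_{ji}X'_{ji}+\tfrac12X_{ii}X'_{ii}\Big).$$
If $t_i$ is column $i$ of $T$, then
$$\langle T,\mathcal ST\rangle_\omega=\sum_i\omega^i\Big(t_i^TAt_i+\sum_{j<i}T_{ji}(At_j)_i\Big)\ge(k-Kd\sqrt\omega)\sum_i\omega^i\|t_i\|^2.$$
Fixing $\omega$ small, we obtain
$$\tfrac{d}{dt}\|T\|_\omega\le-2b\,(k\|T\|_\omega-K),\qquad \dot B=\frac{\eta}{2b}(T-B).\tag{17}$$
The first relation bounds $T$. The second makes $B(t)$ a convex combination of $B(0)$ and past values of $T$. Hence $\|T\|,\|B\|\le K(1+\epsilon_0b_0)$, and
$$\|C\|=\frac{\|T-B\|}{2b}\le K(1/b_0+\epsilon_0)\le\tfrac18$$
for suitable $\epsilon_0$ and $b_*$. So $\|C\|$ never reaches $1/4$.

Since $\dot b\le\zeta$, the solution is global and $\int_0^\infty dt/b=\infty$. The initial values are therefore forgotten in both relations of (17), which proves the last assertion. ∎

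**Lemma 7.** *Suppose $L$ has simple eigenvalues. After increasing $b_*$, every solution of (14) satisfying (15) converges to an equilibrium. At this equilibrium, the columns of $U$ are orthonormal eigenvectors of $L$ and $B=-2U^TLU$.*

*Proof.* We work at times when $\|T\|,\|B\|\le K$. Let $f_i$ be the columns of $F$, and put $a^2=\|F\|^2+\|C\|^2$. We have
$$U^TF=2U^TLU+T+O(\|C\|).\tag{18}$$
Subtracting entry $(i,j)$ from entry $(j,i)$ gives, for $j<i$,
$$|T_{ji}|\le K(\|f_i\|+\|f_j\|+\|C\|).\tag{19}$$

Let $\Theta$ be the diagonal matrix of the Rayleigh quotients $\theta_i=u_i^TLu_i/\|u_i\|^2$. By (19) and the diagonal of (18), $T+2\Theta=O(a)$, and hence $LU-U\Theta=O(a)$. It follows that
$$\dot\theta_i=2(Lu_i-\theta_iu_i)^T\dot u_i/\|u_i\|^2=O(a^2).$$
The matrix $B+2\Theta$ is $O(1)$, and it also equals $-2bC+O(a)$. Therefore
$$\tfrac{d}{dt}\tfrac12\|B+2\Theta\|^2\le-2b\eta\|C\|^2+Ka^2.\tag{20}$$

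Now define
$$\ell_i=u_i^TLu_i+\sum_{j<i}(B_{ji}C_{ji}+bC_{ji}^2)+\tfrac12(B_{ii}C_{ii}+bC_{ii}^2).$$
Its gradient in $u_i$ is $f_i$. By (19) and Young's inequality,
$$\dot\ell_i=-f_i^TPf_i-\sum_{j<i}T_{ji}\,u_i^TPf_j+O(\|C\|^2)\le-k\|f_i\|^2+K\sum_{j<i}\|f_j\|^2+K\|C\|^2.$$
A combination $\ell$ of the $\ell_i$ with sufficiently rapidly decreasing positive weights thus satisfies $\dot\ell\le-k\|F\|^2+K\|C\|^2$.

Choose a constant $K'$ large, and then $b_*$ large. By (20), the function $K'\ell+\frac12\|B+2\Theta\|^2$ has derivative at most $-a^2$. This function is bounded below, so $a^2$ is integrable. Hence $b$ converges, the trajectory is bounded, and $a\to0$ as in Lemma 3(i).

At any limit point, $U^TU=I$ and $2LU=-UB$. So $B=-2U^TLU$ is both symmetric and triangular, hence diagonal, and the columns of $U$ are eigenvectors. Since the spectrum is simple, there are finitely many such pairs $(U,B)$. The limit set of a bounded trajectory is connected, so it is a single point. ∎
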